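# Adversarial Contextual RL Reduces to Online Model Estimation, but Not to Value Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which supervised learning oracles suffice for reinforcement learning with contexts. We present REHEARSE, an algorithm that converts any learner for a single environment into a learner for adversarial contexts, given an online model estimation oracle. If the base learner has regret $\sqrt{Gn}$ over $n$ episodes and the oracle has total error $\beta$, the contextual regret over $T$ episodes is $O(\sqrt{G\beta T}\log T)$. REHEARSE only runs the base learner on samples from the estimated model, so it is efficient whenever these two components are. It applies to tabular, linear, block and partially observable MDPs.

We then show that the model cannot be replaced by values or policies. On tabular contextual MDPs of horizon $H$, an algorithm with exact and online least squares oracles for $Q^\star$ and $V^\star$, and an exact classification oracle for $\pi^\star$, needs $2^{\Omega(H)}$ episodes or oracle calls.

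## 1. Introduction

In episodic Reinforcement Learning (RL), an agent acts repeatedly in an unknown Markov Decision Process (MDP) and tries to collect as much reward as the best policy. The classical theory assumes that all episodes take place in the same MDP.

Many applications violate this assumption. A tutoring system meets a new student in every session, and the effect of an exercise depends on that student's record. Contextual MDPs (CMDPs; Hallak et al., 2015) model such problems: a context determines the MDP of each episode. We consider contexts that are shown to the agent in advance. They may never repeat, so the agent has to generalize across them. The usual approach delegates this task to a supervised learning oracle.

For contextual bandits, where $H=1$, the approach is well understood. Near-optimal regret follows from online regression (Foster and Rakhlin, 2020). When contexts are i.i.d., it also follows from least squares (Simchi-Levi and Xu, 2022) or from cost-sensitive classification (Agarwal et al., 2014). For tabular CMDPs with adversarial contexts, Levy et al. (2023) give an efficient reduction to online estimation of the rewards and the dynamics. They describe these oracles as minimal, and point to block and rich observation MDPs as a next step. This raises two questions.

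1. Which RL problems admit an efficient reduction to online model estimation?
2. Is a model needed, or would the oracles of contextual bandits, applied to optimal values and policies, be enough?

**Contributions.** We answer both questions.

*Every efficiently learnable problem admits such a reduction* (Theorem 1). Suppose that a class of environments can be learned to average regret $\varepsilon$ in $n(\varepsilon)$ episodes without contexts, where the bound $n(\varepsilon)$ grows at least quadratically in $1/\varepsilon$. With adversarial contexts, $\beta\,n(\varepsilon)$ episodes then suffice for average regret $O(\varepsilon\log(1/\varepsilon))$. The base learner is a black box, and the estimated models need not belong to the class.

*The oracles of contextual bandits are not enough* (Theorem 3). We construct CMDPs with known rewards, i.i.d. contexts, and $O(H)$ states and actions per step. Given realizable classes for $Q^\star$, $V^\star$ and $\pi^\star$, every algorithm that uses these oracles, even all of them together, has linear regret for exponentially many episodes or makes exponentially many calls.

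**Comparison with Foster et al. (2021) and Levy et al. (2023).** These are the closest works. The Estimation-to-Decisions (E2D) algorithm of Foster et al. (2021) handles general classes and adversarial contexts. In each episode, however, it solves the minimax program that defines the Decision-Estimation Coefficient (DEC). Efficient solutions have been found one class at a time. Examples are linear rewards (Foster et al., 2020), partial monitoring (Balagopalan et al., 2026), and tabular MDPs, by policy covers (Foster et al., 2021) or by a log barrier (Levy et al., 2023). We extract an efficient solution from any efficient learner.

Running an algorithm on a reference model is the device behind the DEC lower bounds (Foster et al., 2021; 2023). Used directly as an algorithm, it gives regret $T^{2/3}$. We reach $\sqrt T$ by mixing stopped runs of different lengths, with weights inspired by inverse gap weighting (Abe and Long, 1999).

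**Additional Related Literature.** For i.i.d. contexts, reductions to offline estimation are known for structured bandits (Qin and Zhang, 2026) and for tabular CMDPs (Qian et al., 2024; Levy et al., 2026). The CMDP reductions fit the dynamics. Hanna et al. (2023) reduce stochastic linear contextual bandits to linear bandits.

On the negative side, Dann et al. (2018) show that one particular algorithm, OLIVE, cannot be implemented efficiently with standard oracles unless P = NP. Golowich et al. (2024) and Rohatgi and Foster (2025) separate RL from well-specified regression when the latent state or representation is unknown. In our lower bound the states are observed and few, and the oracles work on arbitrary data. The access model follows Hazan and Koren (2016). The construction uses the fact behind the double sampling problem (Baird, 1995): one sample cannot tell a random transition from an unknown deterministic one.

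## 2. Preliminaries: Episodic Decision Processes

We use the formalism of Foster et al. (2021). There is a set $\Pi$ of policies, a space $\mathcal O$ of observations, and a known return function $r:\mathcal O\to[0,1]$. A *model* $M$ assigns to each policy a distribution $M(\pi)$ over $\mathcal O$, with density $M(o\mid\pi)$ relative to a fixed $\sigma$-finite measure. We write
$$V_M(\pi)=\mathbb E_{o\sim M(\pi)}[r(o)],\qquad V_M^\star=\sup_\pi V_M(\pi).$$
In an MDP with states $S$, actions $A$ and horizon $H$, the observation is the trajectory, and the return is the total reward scaled to $[0,1]$. The optimal state-action and state value functions are $Q^\star$ and $V^\star$.

The squared Hellinger distance is $D_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\le2$. It is at most the KL divergence, and $D_H$ is at least the total variation distance. Hence
$$|V_M(\pi)-V_{M'}(\pi)|\le D_H(M(\pi),M'(\pi)).\tag{1}$$

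## 3. Problem Setup: Adversarial Contexts

Fix a *base class* $\mathcal B$ of models, for example all linear MDPs with given features. Every context $c$ has an unknown model $M_\star^c\in\mathcal B$.

**Interaction protocol.** In episode $t=1,\dots,T$:

1. An adaptive adversary reveals a context $c_t$.
2. The agent selects a policy $\pi_t$.
3. The agent observes $o_t\sim M_\star^{c_t}(\pi_t)$.

The regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(V^\star_{M_\star^{c_t}}-V_{M_\star^{c_t}}(\pi_t)\Big).$$

### 3.1 Assumptions

Fix an integer $J\ge1$. Let $\varepsilon_j=2^{-j}$ and $\varepsilon=\varepsilon_J$.

**Assumption 1 (Base learner).** For each $j\le J$ we have an algorithm $\mathsf A_j$ that plays $n_j$ episodes. On every fixed $M\in\mathcal B$, its regret is at most $\varepsilon_jn_j$ with probability at least $0.9$. The lengths satisfy $n_1\ge4$ and $n_{j+1}\ge4n_j$.

The growth condition says that we use no rate faster than square-root regret. With $n=n_J$, it gives
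$$1\le\varepsilon_j^2n_j\le\varepsilon^2n,\qquad\sum_{j\le J}\varepsilon_jn_j\le2\varepsilon n.\tag{2}$$
We will run $\mathsf A_j$ on models outside $\mathcal B$. If it fails or exceeds its time bound there, it plays a default policy. The class $\mathcal B$ and the algorithms $\mathsf A_j$ may also depend on the context, as long as the lengths $n_j$ do not.

**Assumption 2 (Online estimation oracle).** Given the past episodes and $c_t$, the oracle returns a model $\widehat M_t$ from which we can sample. For some $\beta\ge1$ and every way of choosing contexts and policies,
$$\mathbb E\sum_{t=1}^TD_H^2\big(\widehat M_t(\pi_t),M_\star^{c_t}(\pi_t)\big)\le\beta.$$

Any oracle with log-loss regret $\beta$ against a realizable class satisfies this assumption. For a finite class $\mathcal M$ of maps from contexts to models, the Bayes mixture has log-loss regret at most $\log|\mathcal M|$.

**Notations.** Logarithms are natural, and $\widetilde O(\cdot)$ hides polylogarithmic factors.

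## 4. Algorithm and Main Results

REHEARSE (Algorithm 1) lets the base learner practice on the estimated model, and then plays one policy that the learner tried. The idea is as follows. If the true model offers a much higher value than anything found in practice, then the base learner must behave differently on the two models. Its policies therefore expose an estimation error, and the oracle can afford only a limited amount of such error.

Let $N=\lceil10\log(J/\varepsilon)\rceil$ and $m=\lceil\varepsilon^{-2}\log(3Nn^2)\rceil$. A *run at scale $j$* on a model $\widehat M$ executes $\mathsf A_j$ with observations drawn from $\widehat M$. Each policy $\pi_i$ of the run gets a *score* $\hat v_i$, the average return of $m$ further draws from $\widehat M(\pi_i)$. These draws are not shown to $\mathsf A_j$.

> **Algorithm 1: REHEARSE.** In each episode $t$:
>
> 1. Observe $c_t$ and obtain $\widehat M_t$. All runs below are independent runs on $\widehat M_t$.
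> 2. Perform $N$ runs at every scale $j\le J$. Let $v$ be the highest score and $\bar\pi$ a policy that received it.
> 3. Draw scale $j$ with probability $\rho_j=\varepsilon_jn_j/(2\varepsilon n)$. With the remaining probability, select $\bar\pi$ and go to step 6.
> 4. Perform a new run at scale $j$. Let $\tau$ be the first $i$ with $\sum_{i'\le i}(v-\hat v_{i'})>3\varepsilon_jn_j$, or $n_j$ if there is none.
> 5. Draw $i$ uniformly from $\{1,\dots,n_j\}$. Select the run's $i$-th policy if $i\le\tau$, and $\bar\pi$ otherwise.
> 6. Play the selected policy and give the episode to the oracle.

By (2), the probabilities in step 3 sum to at most one. An episode takes $NJ+1$ runs of the base learner and $\widetilde O(n/\varepsilon^2)$ samples from $\widehat M_t$.

**Theorem 1 (Regret bound).**

(a) Under Assumptions 1 and 2, REHEARSE satisfies
$$\mathbb E[\mathcal R_T]=O\big(\varepsilon T\log(1/\varepsilon)+\varepsilon n\beta\big).$$

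(b) Let $\lambda\ge3$ and $1\le\kappa\le\lambda$. Suppose in addition that each $\mathsf A_j$ fails with probability at most $e^{-\lambda}$, that $n_1\ge4\lambda$, and that for all $t$ and $\pi$,
$$\mathrm{KL}\big(\widehat M_t(\pi)\,\|\,M_\star^{c_t}(\pi)\big)\le\kappa D_H^2\big(\widehat M_t(\pi),M_\star^{c_t}(\pi)\big).$$
Then the term $\varepsilon n\beta$ improves to $\varepsilon n\beta\kappa/\lambda$.

**Corollary 2.** Suppose that $n_j=G\varepsilon_j^{-p}$ for integers $G\ge1$ and $p\ge2$. For $T\ge2$ and a suitable $J$,
$$\mathbb E[\mathcal R_T]=O\big((G\beta)^{1/p}\,T^{1-1/p}\log T\big).$$

*Proof.* Let $x=(G\beta/T)^{1/p}$. If $x>1/2$ the claim is trivial. Otherwise take $\varepsilon\in[x,2x)$, so that $n\beta\le T$. ∎

A PAC learner also satisfies Assumption 1: it finds an $\varepsilon_j/2$-optimal policy within the first $\varepsilon_jn_j/2$ episodes and then keeps playing it. The following table lists some consequences, with returns in $[0,1]$.

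| Base class | Guarantee of the base learner | With adversarial contexts |
|---|---|---|
| Tabular MDPs | Regret $\widetilde O(\sqrt{H\lvert S\rvert\lvert A\rvert n})$ in polynomial time (Zhang et al., 2024) | Regret $\widetilde O(\sqrt{H\lvert S\rvert\lvert A\rvert\beta T})$ |
| Linear MDPs of dimension $d$ | Regret $\widetilde O(H\sqrt{d^3n})$ in polynomial time (Jin et al., 2020) | Regret $\widetilde O(H\sqrt{d^3\beta T})$ |
| Block MDPs with an unknown decoder | PAC with polynomially many samples and calls to a decoder-fitting oracle (Mhammedi et al., 2023) | Average regret $\varepsilon$ after $\beta$ times a polynomial number of episodes |
| Observable POMDPs | PAC in quasi-polynomial time (Golowich et al., 2022) | Average regret $\varepsilon$ after $\beta$ times a quasi-polynomial number of episodes |

The first row can be run with exactly the oracles of Levy et al. (2023); see Appendix A.4. In their scaling, and in expectation, it replaces $H^{2.5}$ by $H^{1.5}$. For time-dependent dynamics this matches the dynamics term in the lower bound of Levy et al. (2026), up to logarithms.

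Part (b) avoids paying twice for estimation. For $d$-dimensional linear bandits, the algorithm of Abbasi-Yadkori et al. (2011) has $G=\widetilde O(d^2)$ even at failure probability $e^{-d}$. Rounding rewards to Bernoulli variables with means in $[1/4,3/4]$ makes $\kappa$ a constant. This recovers the rate $\widetilde O(\sqrt{d\beta T})$ of Foster et al. (2020).

**Value and policy oracles.** Our second result concerns an agent without a model oracle. Instead, there are classes $\mathcal Q$, $\mathcal V$ and $\mathcal G$ of context-dependent functions, which contain $Q^\star$, $V^\star$ and an optimal deterministic policy $\pi^\star$, respectively. States include the time step. The agent accesses the classes only through these oracles:

- **Least squares.** It returns an exact minimizer over $\mathcal Q$, or over $\mathcal V$, for any finite dataset with nonnegative weights and labels in $[0,1]$.
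- **Cost-sensitive classification.** It returns an exact minimizer over $\mathcal G$ for any finite list of context-state pairs with real action costs.
- **Online regression.** It predicts with square-loss regret at most $4\log|\mathcal Q|+1$ against $\mathcal Q$, on every sequence with labels in $[0,1]$. The same is available for $\mathcal V$. The agent may run many copies, and each update counts as a call.

Each oracle returns an entire function. The data need not come from real episodes, and the agent's own computation is unlimited.

**Theorem 3 (Lower bound).** Let $H=2K+2$ and $T\le2^K/100$. For every algorithm that makes at most $2^K$ oracle calls, there exist

- a CMDP of horizon $H$, with at most $4H$ states per step, at most $4H$ actions, known rewards and i.i.d. uniform contexts, and
- realizable classes $\mathcal Q,\mathcal V,\mathcal G$ of log-cardinality $O(H^7)$, with valid oracles,

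on which $\mathbb E[\mathcal R_T]\ge T/3$.

## 5. Analysis

We prove an inequality for a single episode and then sum it. Fix an arbitrary model $\widehat M$ and a true model $M\in\mathcal B$, and let $e(\pi)=D_H^2(\widehat M(\pi),M(\pi))$. To treat both parts of Theorem 1 together, set $\Lambda=1$ in part (a) and $\Lambda=\lambda/\kappa$ in part (b). Set $\gamma=\varepsilon n/\Lambda$. In both parts, $1\le\Lambda\le\varepsilon_j^2n_j$ for all $j$.

Until Section 5.3 we analyze a *clipped* algorithm, in which the score of each policy $\pi_i$ is projected onto $[V_{\widehat M}(\pi_i)-\varepsilon,V_{\widehat M}(\pi_i)+\varepsilon]$. Clipped scores remain in $[0,1]$. If $\pi$ is the selected policy and $\hat v$ its score, then
$$V_M^\star-V_M(\pi)=(V_M^\star-v)+(v-\hat v)+(\hat v-V_M(\pi)).\tag{3}$$
The three terms are the value missed in step 2, the cost of exploration, and the error of the score.

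### 5.1 Change of Measure

Fix $v$ and $j$. Let $\widehat{\mathbb P}$ be the law of the run in step 4, stopped at $\tau$. Let $\mathbb P$ be its law when the observations given to $\mathsf A_j$ come from $M$, while the scores still come from $\widehat M$. Write $\mathcal E=\sum_{i\le\tau}e(\pi_i)$.

**Lemma 4.** Every $[0,1]$-valued function $X$ of the stopped run satisfies
$$\widehat{\mathbb E}[X]\le4\,\mathbb E[X]+6\,\widehat{\mathbb E}[\mathcal E].$$
The same holds for any stopping time in place of $\tau$.

This is a form of Hellinger subadditivity (compare Foster et al., 2024, Lemma D.2). Appendix A.1 gives a direct proof.

### 5.2 Value-Difference Bounds

Let $Z_j$ be the highest score in a run at scale $j$. Call a number $v$ *high* if $\Pr[Z_j>v]\le0.1$ for every $j\le J$.

**Lemma 5.** The number $v$ found in step 2 is high with probability at least $1-\varepsilon$.

*Proof.* Let $z_j=\inf\{z:\Pr[Z_j>z]\le0.1\}$. Then $\Pr[Z_j>z_j]\le0.1\le\Pr[Z_j\ge z_j]$. Hence $\Pr[v<z_j]\le0.9^N\le\varepsilon/J$. Take a union bound over $j$. ∎

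**Lemma 6 (Missed value exposes estimation error).** If $v$ is high and $V_M^\star-v>3\varepsilon_j$, then $\widehat{\mathbb E}[\mathcal E]\ge\Lambda/20$.

*Proof.* Suppose that $\widehat{\mathbb E}[\mathcal E]<\Lambda/20$. Let $F$ be the event
$$\sum_{i\le\tau}\big(V_M^\star-V_M(\pi_i)\big)>\varepsilon_jn_j.$$
Under $\mathbb P$, the policies form a prefix of an execution of $\mathsf A_j$ on $M$. The summands are nonnegative, so $\mathbb P(F)$ is at most the failure probability of $\mathsf A_j$.

In part (a), Lemma 4 gives $\widehat{\mathbb P}(F)\le0.4+0.3=0.7$. In part (b), the chain rule gives $\mathrm{KL}(\widehat{\mathbb P}\|\mathbb P)\le\kappa\widehat{\mathbb E}[\mathcal E]\le\lambda/20$. Data processing then gives $\widehat{\mathbb P}(F)\le(\lambda/20+\log2)/\lambda\le0.7$.

By Markov's inequality, $\widehat{\mathbb P}(\mathcal E>\Lambda)\le0.05$. Since $v$ is high, some score exceeds $v$ with probability at most $0.1$. So there is an outcome in which $F$ fails, $\mathcal E\le\Lambda$, and all scores are at most $v$. For this outcome, (1), Cauchy–Schwarz and clipping give
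$$\tau(V_M^\star-v)+\sum_{i\le\tau}(v-\hat v_i)=\sum_{i\le\tau}(V_M^\star-\hat v_i)\le\varepsilon_jn_j+\sqrt{n_j\Lambda}+\varepsilon n_j\le3\varepsilon_jn_j.$$
Both terms on the left are nonnegative. If the threshold in step 4 was crossed, the second exceeds $3\varepsilon_jn_j$. Otherwise $\tau=n_j$ and the first exceeds $3\varepsilon_jn_j$. Either case is a contradiction. ∎

**Lemma 7 (The cost of exploration).** $\mathbb E[v-\hat v]\le2J\varepsilon$.

*Proof.* The policy $\bar\pi$ has score $v$. By the definition of $\tau$,
$$\sum_{i\le\tau}(v-\hat v_i)\le3\varepsilon_jn_j+1\le4\varepsilon_jn_j.$$
Scale $j$ therefore contributes at most $4\rho_j\varepsilon_j=2\varepsilon_j^2n_j/(\varepsilon n)\le2\varepsilon$, by (2). ∎

### 5.3 Regret Bound

**Lemma 8.** The policy $\pi$ selected by Algorithm 1 satisfies
$$\mathbb E[V_M^\star-V_M(\pi)]\le(2J+489)\varepsilon+241\gamma\,\mathbb E[e(\pi)].$$

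*Proof.* Consider first the clipped algorithm, and condition on step 2. Suppose that $v$ is high and $V_M^\star-v>3\varepsilon$. Then some $j\le J$ satisfies $3\varepsilon_j<V_M^\star-v\le6\varepsilon_j$. By Lemma 6,
$$\mathbb E[e(\pi)\mid\text{step 2}]\ge\frac{\rho_j}{n_j}\cdot\frac\Lambda{20}=\frac{\varepsilon_j}{40\gamma}\ge\frac{V_M^\star-v}{240\gamma}.$$
Together with Lemma 5, this bounds the expectation of the first term of (3) by $4\varepsilon+240\gamma\,\mathbb E[e(\pi)]$. Lemma 7 bounds the second term. Since $\gamma\ge1/\varepsilon$, the third is at most $\varepsilon+\sqrt{e(\pi)}\le2\varepsilon+\gamma e(\pi)$. The clipped algorithm thus satisfies the claim with $2J+6$ in place of $2J+489$.

At most $3Nn$ policies are scored. By Hoeffding's inequality, clipping changes some score with probability at most $6Nn\exp(-2m\varepsilon^2)\le1/n$. Removing the clipping therefore changes the left side by at most $1/n\le\varepsilon$, and the right side by at most $482\gamma/n\le482\varepsilon$. ∎

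*Proof of Theorem 1.* Apply Lemma 8 in episode $t$, conditionally on the past, $c_t$ and $\widehat M_t$, with $M=M_\star^{c_t}$. Summing over $t$ and using Assumption 2 gives
$$\mathbb E[\mathcal R_T]\le(2J+489)\varepsilon T+241\gamma\beta.\qquad∎$$

The law of $\pi$ in Lemma 8 does not depend on $M$. Thus steps 2–5 sample from a distribution that achieves value $O(J\varepsilon)$ in the DEC program with parameter $241\varepsilon n$.

## 6. Lower Bound for Value and Policy Oracles

In our construction, a context fixes the outcomes of some transitions that look random, and the optimal policy exploits them. We arrange that each value and each optimal action, taken alone, is uncorrelated with what the agent sees. We then hide the true functions among public decoys that fit the agent's datasets at least as well.

### 6.1 The Construction

Let $L=4K$ and $B=2L$. Starting from $w_0=1$ and $u_0=0$, define for $k=1,\dots,K$
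$$w_k=\Big(1-\frac1L\Big)w_{k-1}+\frac{u_{k-1}}L,\qquad u_k=\Big(1-\frac1L\Big)u_{k-1}+\frac{w_k}L.\tag{4}$$
By induction, $w_k\ge1-k/L\ge3/4$ and $u_k\le k/L\le1/4$. Consequently
$$w_{k-1}-w_k=\frac{w_{k-1}-u_{k-1}}L\ge\Delta:=\frac1{2L}.$$

An episode starts at *hub* $K$. At hub $k\ge1$ the agent chooses one of $B$ *rooms*. In room $(k,b)$ it chooses one of $L$ *doors*. A door either leads to hub $k-1$ or *exits*. An exit leads to a state that pays $w_k$ once and then to a sink. Hub $0$ has one action, which either exits with payment $w_0$ or leads to the sink. There are no other rewards, and the horizon is $2K+2$.

The context set is $\mathcal C=\{1,\dots,4^K\}$. For each context, draw the following variables, all independently:

- a *level* $\ell\in\{0,\dots,K\}$, with probabilities $p_\ell\propto(B/(L-1))^\ell$;
- a uniform index $b^\star\in\{1,\dots,B\}$;
- a uniform *marked* door in every room.

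Note that $p_0\le2^{-K}$. Room $(k,b)$ is *rigged* if $\ell=k-1$, or if $\ell=k$ and $b=b^\star$. In a rigged room, the marked door exits and the other doors do not. In any other room, every door exits with probability $1/L$. Hub $0$ exits if and only if $\ell=0$.

**Lemma 9 (Camouflage).** For every context, the following hold.

1. At every state, $V^\star$ is independent of the marks. At hub $K$ it is at least $3/4$.
2. There is an optimal policy $\pi^\star$, with ties broken at random, whose action at any fixed state is independent of the marks.
3. At any fixed state-action pair, $Q^\star=g+\zeta$. Here $g\in[0,1]$ is independent of the marks, $\mathbb E[\zeta\mid g,\text{marks}]=0$, and either $\zeta=0$ or $|\zeta|\ge\Delta$.

*Proof.* Let $v_k$ be the optimal value of hub $k$. A rigged room $(k,b)$ has value $\max\{w_k,v_{k-1}\}$. Any other room has value $(1-1/L)v_{k-1}+w_k/L$. By induction, all state values depend only on $(\ell,b^\star)$. Moreover, $v_k=u_k$ for $k<\ell$, $v_\ell=w_\ell$, and $v_k\ge3/4$ for $k\ge\ell$. This proves part 1.

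Now condition on room $(k,b)$ being rigged. The cases $\ell=k-1$ and $\ell=k$ have odds $p_{k-1}:p_k/B$, which equal $(L-1):1$. Independently of the marks, we therefore have:

- With probability $1-1/L$, $v_{k-1}=w_{k-1}\ge w_k+\Delta$, and every unmarked door is optimal.
- With probability $1/L$, $v_{k-1}=u_{k-1}\le w_k-1/2$, and the marked door is optimal.

Let $\pi^\star$ choose a uniformly random optimal door in each room. Given the marks, its choice is uniform over the $L$ doors, whether the room is rigged or not. At a hub $k\ge1$ let it choose $b^\star$, which is always optimal. This proves part 2.

For part 3, consider a door of room $(k,b)$. Let $g=w_k$ if the room is rigged, and $g=Q^\star$ otherwise. Then $g$ depends only on $(\ell,b^\star)$, and
$$\zeta=\mathbb I[\text{the room is rigged and the door is unmarked}]\cdot(v_{k-1}-w_k).$$
By the two cases above and (4), $\mathbb E[v_{k-1}\mid\text{rigged},\text{marks}]=w_k$. Since $g$ is constant on the event that the room is rigged, $\zeta$ has the required properties. At all other state-action pairs, take $g=Q^\star$ and $\zeta=0$. ∎

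In words, level $k-1$ hides the signal of level $k$ although it is less than half as likely, because it acts in all $B$ rooms at once. The only level left uncovered is level $0$, which is exponentially rare.

### 6.2 Decoys

Let $U$ be a finite set and $q\ge1$. For $g\in U^{\mathcal C}$, let $\mathrm{Near}(g)$ be the set of functions in $U^{\mathcal C}$ that differ from $g$ on at most $q$ contexts. A loss is *additive* if it has the form $\Phi(f)=\sum_c\phi_c(f(c))$. The next two lemmas are proved in Appendix A.

**Lemma 10 (Public decoys).** For every distribution of $g\in U^{\mathcal C}$ and every $\delta\in(0,1/2)$, there is a fixed set $\mathcal N\subseteq U^{\mathcal C}$ with
$$\log|\mathcal N|=O\big(q\log(|\mathcal C||U|)+\log(1/\delta)\big)$$
such that every additive loss $\Phi$ satisfies
$$\Pr\Big[\min_{\mathrm{Near}(g)}\Phi<\min_{\mathcal N}\Phi\Big]\le\delta.$$

**Lemma 11 (Centered noise does not fit better).** Let $U\subset[0,1]$ contain all multiples of $\Delta/2$ in $[0,1]$, and let $q\ge16\Delta^{-2}\log(1/\delta)$. Fix $g\in U^{\mathcal C}$. Let $f\in U^{\mathcal C}$ have independent entries with $\mathbb E[f(c)]=g(c)$, where $|f(c)-g(c)|$ is either $0$ or at least $\Delta$. Then every weighted square loss $\Phi$ with labels in $[0,1]$ satisfies
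$$\Pr\Big[\Phi(f)<\min_{\mathrm{Near}(g)}\Phi\Big]\le\delta.$$

### 6.3 Proof of Theorem 3

**The classes.** A *coordinate* is $Q^\star$ at one state-action pair, or $V^\star$ or $\pi^\star$ at one state, viewed as a function of the context. There are $R=O(K^3)$ coordinates. Set
$$\delta=\frac{2^{-K}}{200R},\qquad q=\lceil16\Delta^{-2}\log(1/\delta)\rceil=O(K^3).$$
For a coordinate of $Q^\star$, let $g$ be given by Lemma 9(3) in each context. For the other coordinates, let $g$ be the coordinate itself. For $\pi^\star$, let $U$ be the action set. For values, let $U$ consist of all possible values of $Q^\star$, $V^\star$ and $g$, together with the multiples of $\Delta/2$. In all cases $|U|=O(K^2)$.

Apply Lemma 10 to each coordinate. Taking products over coordinates gives fixed classes $\mathcal N_Q$, $\mathcal N_V$ and $\mathcal N_\pi$ of log-cardinality $O(K^7)$. Define
$$\mathcal Q=\mathcal N_Q\cup\{Q^\star\},\qquad\mathcal V=\mathcal N_V\cup\{V^\star\},\qquad\mathcal G=\mathcal N_\pi\cup\{\pi^\star\}.$$

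**The oracles.** Say that the true function *wins* on a dataset if its loss is strictly smaller than that of every decoy in its class. The exact oracles return the true function if it wins. Otherwise they return the first optimal decoy in a fixed order.

The online oracle runs exponential weights over $\mathcal N_Q$ until $Q^\star$ first wins on the examples received. It then restarts exponential weights over $\mathcal Q$. For the square loss on $[0,1]$, exponential weights over a finite class $\mathcal F$ has regret at most $2\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). At the restart, $Q^\star$ leads the best decoy by at most $1$. The total regret is therefore at most $4\log|\mathcal Q|+1$ on every sequence. The oracle for $\mathcal V$ is analogous.

**An ideal execution.** Condition on the $T$ contexts, and suppose that they are distinct. This has probability at least $1-T^2/4^K\ge0.99$. Each room of each context is then visited at most once. The marks of unrigged rooms affect neither the CMDP nor the classes, so we may use them as the environment's coins. That is, in every room, the chosen door exits exactly when it is marked.

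Define the *ideal execution* by two changes: hub $0$ never exits, and the oracles behave as if the true function never wins. The ideal execution is determined by the marks and the agent's random bits. Each chosen door exits with probability $1/L$ given the past. By (4), every ideal episode has expected return $u_K\le1/4$.

**Coupling.** The real and ideal executions agree unless a played context has level $0$, or a true function wins on a dataset of the ideal execution. The first event has probability at most $Tp_0\le0.01$.

For the second event, condition on the marks and the agent's bits. This fixes all datasets of the ideal execution. The loss on a dataset is a sum of additive losses, one per coordinate, and the decoy classes are products. So a true function can win only if one of its coordinates beats all decoys of that coordinate.

By Lemma 9, the conditioning does not change the law of $g$ for any single coordinate. Lemma 10 shows that, except with probability $\delta$, some decoy is as good as every member of $\mathrm{Near}(g)$. This settles the coordinates of $V^\star$ and $\pi^\star$. For a coordinate of $Q^\star$, condition also on $g$. Its entries remain independent across contexts. By Lemma 9(3) and Lemma 11, some member of $\mathrm{Near}(g)$ is as good as this coordinate, except with probability $\delta$. The second event therefore has probability at most $2^K\cdot R\cdot2\delta=0.01$.

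**Conclusion.** The expected total return of the real execution is at most $T/4+0.02T$, and every context has optimal value at least $3/4$. Regret is nonnegative also when contexts repeat. Averaged over the construction, it is at least $0.99\cdot0.48\,T\ge T/3$. Some outcome of the construction attains this average. ∎

## 7. Discussion

With an online model estimator, adversarial contexts need no new exploration algorithm: a learner for the base class already contains one. The argument also extends to objectives other than return, such as the equilibrium gap in a Markov game. Suppose that a base learner has expected average loss $\varepsilon$ over $n$ episodes, for any loss in $[0,1]$ that depends on the model and the policy. Lemma 4 with $\tau=n$ shows that playing a uniformly random policy of one run has total expected loss at most $4\varepsilon T+6n\beta$.

The oracles of contextual bandits do not support a reduction even for tabular CMDPs. Theorem 3 is a statement about these oracles. It does not exclude algorithms that enumerate the value class, or that optimize objectives coupling several states. Identifying the weakest sufficient oracle is an open problem. It is also open whether the factor $\kappa$ in Theorem 1(b) can be removed efficiently.

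## A. Proofs

### A.1 Proof of Lemma 4

Let $o_i$ be the $i$-th observation given to the base learner. Define
$$\xi_i=\sqrt{M(o_i\mid\pi_i)/\widehat M(o_i\mid\pi_i)},\qquad Y_i=\prod_{i'\le i}\xi_{i'},\qquad Y_0=1.$$
Under $\widehat{\mathbb P}$, conditionally on the past and on $\pi_i$, the variable $\xi_i$ has mean $1-e(\pi_i)/2$ and second moment at most $1$. Hence
$$\widehat{\mathbb E}\big[(Y_i-1)^2\mid\text{past},\pi_i\big]\le(Y_{i-1}-1)^2+Y_{i-1}e(\pi_i).$$

Let $\mathsf{Bad}$ be the event that $|Y_i-1|>1/2$ for some $i\le\tau$. Let $\sigma$ be the first such $i$, or $\tau$ if there is none. Summing the last display up to $\sigma$ gives
$$\tfrac14\widehat{\mathbb P}(\mathsf{Bad})\le\widehat{\mathbb E}[(Y_\sigma-1)^2]\le\tfrac32\widehat{\mathbb E}[\mathcal E].$$
Outside $\mathsf{Bad}$ we have $Y_\tau^2\ge1/4$. The two laws differ only in the conditional distributions of the $o_i$, so $\widehat{\mathbb E}[Y_\tau^2X]\le\mathbb E[X]$. Therefore
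$$\widehat{\mathbb E}[X]\le4\widehat{\mathbb E}[Y_\tau^2X]+\widehat{\mathbb P}(\mathsf{Bad})\le4\mathbb E[X]+6\widehat{\mathbb E}[\mathcal E].\qquad∎$$

### A.2 Proof of Lemma 10

We use the net theorem of Haussler and Welzl (1987). For any distribution and any family of sets of VC dimension at most $d$, there are $O((d/\delta)\log(d/\delta))$ points that meet every member of the family of probability greater than $\delta$.

For an additive loss $\Phi$ and a real number $t$, let
$$\mathcal S_{\Phi,t}=\{g:\Phi(f)<t\text{ for some }f\in\mathrm{Near}(g)\}.$$
Each set $\mathrm{Near}(g)$ has at most $W=(|\mathcal C||U|)^q$ members. For fixed $f$, the quantity $\Phi(f)-t$ is a linear form in the $D=|\mathcal C||U|+1$ parameters $\phi_c(u)$ and $t$.

The trace of $\mathcal S_{\Phi,t}$ on $s$ given points is thus determined by which of at most $sW$ linear forms are negative. By Sauer's lemma there are at most $(sW+1)^D$ traces. So the family has VC dimension $O(D\log(DW))$.

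Let $\mathcal N_0$ be a net for this family, and let $\mathcal N=\bigcup_{g\in\mathcal N_0}\mathrm{Near}(g)$. This set has the stated size. For any $\Phi$, take $t=\min_{\mathcal N}\Phi$. Then $\mathcal S_{\Phi,t}$ does not meet $\mathcal N_0$, so its probability is at most $\delta$. ∎

### A.3 Proof of Lemma 11

Merge the examples that share a context. Up to a constant, $\Phi(f)=\sum_c\alpha_c(f(c)-y_c)^2$, with $\alpha_c\ge0$ and $y_c\in[0,1]$. Let
$$\mathcal C'=\{c:\alpha_c>0,\ |g(c)-y_c|>\Delta/2\}.$$
On a context outside $\mathcal C'$, the loss of $f$ is at least that of $g$, because $f(c)$ either equals $g(c)$ or is at distance at least $\Delta$ from it.

Let $I$ consist of the $q$ contexts of $\mathcal C'$ with the largest weights, or of all of $\mathcal C'$ if it has fewer. Define $g'\in\mathrm{Near}(g)$ by replacing $g(c)$, for $c\in I$, with a point of $U$ closest to $y_c$. On each context of $I$, the loss of $g'$ is at most that of $f$. If $I=\mathcal C'$, we are done.

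Otherwise let $\alpha=\min_{c\in I}\alpha_c$ and $\tilde\alpha_c=\min\{\alpha_c,\alpha\}$. Dropping nonnegative terms gives
$$\Phi(f)-\Phi(g')\ge\sum_{c\in\mathcal C'}\tilde\alpha_c\big[(f(c)-y_c)^2-(g'(c)-y_c)^2\big]=X_1-X_2,$$
where
$$X_1=\alpha\sum_{c\in I}\big[(g(c)-y_c)^2-(g'(c)-y_c)^2\big],\qquad X_2=\sum_{c\in\mathcal C'}\tilde\alpha_c\big[(g(c)-y_c)^2-(f(c)-y_c)^2\big].$$
Each summand of $X_1$ is at least $\Delta^2/4-\Delta^2/16\ge\Delta^2/8$. Hence $X_1\ge\alpha q\Delta^2/8\ge2\alpha\log(1/\delta)$.

For $0\le\eta\le1/2$ and $y\in[0,1]$, the map $u\mapsto\exp(-\eta(u-y)^2)$ is concave on $[0,1]$. Jensen's inequality and independence give $\mathbb E\exp(X_2/(2\alpha))\le1$. By Markov's inequality, $X_2\le2\alpha\log(1/\delta)\le X_1$ with probability at least $1-\delta$. ∎

### A.4 Using Separate Reward and Dynamics Oracles

Suppose that per-step rewards lie in $[0,1]$. As in Levy et al. (2023), let $\hat f_t$ come from a reward oracle with square-loss regret $\mathcal R^{\mathrm{sq}}$, and let $\widehat P_t$ come from a dynamics oracle with log-loss regret $\mathcal R^{\log}$. Both classes are realizable, with true elements $f_\star$ and $P_\star$.

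Consider the CMDP in which each reward $x$ is replaced by a Bernoulli variable of mean $1/4+x/2$. This halves all value differences. Let $\widehat M_t$ have dynamics $\widehat P_t$ and Bernoulli rewards of mean $1/4+\hat f_t/2$.

The KL divergence between Bernoulli distributions with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. By the chain rule, the squared Hellinger error in episode $t$ is at most
$$\mathbb E\sum_{h}\Big[\mathrm{KL}\big(P_\star^{c_t}(\cdot\mid s_h,a_h)\,\|\,\widehat P_t^{c_t}(\cdot\mid s_h,a_h)\big)+\tfrac43(\hat f_t-f_\star)^2(c_t,s_h,a_h)\Big],$$
where the expectation is over the true trajectory. Summed over $t$, the KL terms and the squared errors have the same expectations as the oracles' excess losses over $P_\star$ and $f_\star$. Assumption 2 therefore holds with $\beta=1+\mathcal R^{\log}+\frac43\mathcal R^{\mathrm{sq}}$.

Multiplying the first row of the table by $2H$ gives expected unnormalized regret
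$$\widetilde O\Big(H^{1.5}\sqrt{T|S||A|\,(1+\mathcal R^{\log}+\mathcal R^{\mathrm{sq}})}\Big).$$
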